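# Output feedback stochastic predictive control with an asymptotically optimal mean-square bound under small control authority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Chatterjee and Quevedo gave an output feedback predictive controller that keeps a Lyapunov stable linear Gaussian plant mean-square bounded for any control bound $u_{\max}>0$. We determine how small the long-run mean square can be made as $u_{\max}\to0$. For a stabilizable and detectable plant with spectral radius one and nondegenerate Gaussian noise, the infimum of $\limsup_t\mathbb E\|x_t\|_Q^2$ over all causal policies is $(\lambda+o(1))u_{\max}^{2-4\nu}$. Here $\nu$ is the size of the largest Jordan block on the unit circle, and $\lambda$ is the value of an averaged control problem that does not involve the sensors. For each $\delta>0$ we construct a predictive controller that attains the constant $\lambda+\delta$ for all small $u_{\max}$, and keeps every moment of the state bounded for every $u_{\max}>0$. Online it solves an always feasible convex quadratic program, of any horizon, with one linear stability constraint. The constraint is designed offline from the averaged problem.

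## 1. Introduction

Stochastic predictive control (SPC) repeatedly minimizes an expected finite horizon cost over a class of feedback policies. When the inputs are bounded and the noise is not, no bounded set is invariant. Stability is then usually enforced by adding drift conditions to the optimization problem.

For Lyapunov stable plants with perfect state information, mean-square boundedness was obtained in [3] for large control authority and in [4] for any positive authority. It is also shown in [4] that an eigenvalue outside the unit disk makes this impossible. Under output feedback, [2] combined a Kalman filter with saturated innovation feedback, again for large authority. Mishra, Chatterjee and Quevedo [1] removed that restriction by means of a quadratic program (QP), and later treated unreliable channels [5]. These results assert that a mean-square bound exists. They do not compare it with the best possible bound, although it must diverge as the authority shrinks.

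This article makes the comparison exact in the limit of small authority. It strengthens the main result of [1] in three ways.

- We find the optimal long-run mean square, including its leading constant, among **all** causal policies.
- We give a QP-based SPC that attains this constant to any prescribed accuracy. To leading order, nothing is lost by using a short horizon, an affine policy class, or noisy outputs in place of the state.
- The same controller bounds all moments for every positive authority. Jordan blocks on the unit circle are allowed, detectability replaces observability, and the horizon may be shorter than the reachability index.

The optimality statements are asymptotic, and we give no rate. The offline design requires the value function of a stochastic control problem, and we make no claim about the cost of computing it.

Several ingredients come from elsewhere. Our averaged control set is of the kind that describes limit shapes of reachable sets [6]. Fedorov and Ovseevich [7] used such a set for asymptotically time-optimal damping of deterministic oscillators. Averaging followed by dynamic programming is an established design method for random vibrations [8], and near optimality of controls taken from a diffusion limit was studied in [9]. We also use Korobov's controllability function [10], Hajek's drift argument [11], a queueing estimate in the manner of [12], and the midpoint comparison of turnpike theory [13]. The main difficulty here is that, for $\nu>1$, the limit diffusion is degenerate and its cost sees only part of the state. Stability uniformly in $u_{\max}$ must therefore be proved together with optimality.

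The plant is described in §2, and the estimator and policies in §3. The stability constraint is built in §4. The main results are in §5 and are illustrated in §6. We conclude in §7, and all proofs are in the Appendix.

We write $s_{t:k}$ for the stack of $s_t,\dots,s_{t+k-1}$, and $\|x\|_Q^2=x^\top Qx$. The letters $K$ and $b$ denote positive constants that may change from line to line. A function is *tempered* if it is $C^3$ and its derivatives of order at most three grow at most polynomially. For a nonnegative process $X$ in continuous time, $\langle X\rangle=\limsup_{T\to\infty}T^{-1}\int_0^T\mathbb EX_t\,dt$.

## 2. Dynamics and objective function

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\varsigma_t,\tag{1}$$
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and the hard constraint
$$\|u_t\|_\infty\le u_{\max}\quad\text{for all }t.\tag{2}$$
The following assumptions hold throughout.

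- **(A1)** $(A,B)$ is stabilizable and $(A,C)$ is detectable.
- **(A2)** The vectors $x_0\sim N(0,\Sigma_{x_0})$, $w_t\sim N(0,\Sigma_w)$ and $\varsigma_t\sim N(0,\Sigma_\varsigma)$ are mutually independent, with $\Sigma_w,\Sigma_\varsigma\succ0$.
- **(A3)** $A$ has spectral radius one.

If the spectral radius is below one, every bounded policy is mean-square bounding. If it is above one, none is [4]. Let $\nu$ be the size of the largest Jordan block of $A$ on the unit circle. The Lyapunov stable case is $\nu=1$.

Let $\mathfrak Y_t=\{y_0,\dots,y_t\}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathfrak Y_t]$. A policy is *admissible* if each $u_t$ is a measurable function of $\mathfrak Y_t$ satisfying (2). For a fixed $Q\succ0$, the best long-run mean square is
$$\gamma^*(u_{\max})=\inf_{\text{admissible policies}}\ \limsup_{t\to\infty}\mathbb E\|x_t\|_Q^2 .$$

Fix a horizon $N$ and a recalculation interval $N_r$ with $1\le N_r\le N$. Over one horizon,
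$$x_{t:N+1}=\mathcal Ax_t+\mathcal Bu_{t:N}+\mathcal Dw_{t:N}$$
for the usual block matrices. At $t=0,N_r,2N_r,\dots$ the controller minimizes
$$\mathbb E_t\big[\|x_{t:N+1}\|_{\mathcal Q}^2+\|u_{t:N}\|_{\mathcal R}^2\big],\qquad \mathcal Q,\mathcal R\succeq0,\tag{3}$$
over the policies of §3.2, subject to the stability constraint of §4.3. It then applies the first $N_r$ inputs.

## 3. Output feedback policies

### 3.1. Estimator

Put $\hat x_t=\mathbb E_tx_t$ and $e_t=x_t-\hat x_t$. We use the following standard properties of the Kalman filter, which hold under every admissible policy [14, Ch. 7].

The error $e_t\sim N(0,P_t)$ is independent of $\mathfrak Y_t$ and unaffected by the policy, and $P_t$ is bounded by (A1). The innovation $y_{t+1}-C(A\hat x_t+Bu_t)$ is centered Gaussian, independent of $\mathfrak Y_t$, and unaffected by the policy. For a linear function $\xi_t$ of this innovation,
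$$\hat x_{t+1}=A\hat x_t+Bu_t+\xi_t,\qquad \operatorname{Cov}\xi_t=AP_tA^\top+\Sigma_w-P_{t+1}.\tag{4}$$

### 3.2. Control policy class

We use the saturated innovation feedback of [1, 2]. Let $\psi$ be measurable and odd with $\|\psi\|_\infty\le\psi_{\max}$. Let $\boldsymbol\psi_t$ be the stack of $\psi(y_{t+i}-C\hat x_{t+i})$ for $1\le i<N$. The policies are
$$u_{t:N}=\eta+\Theta\boldsymbol\psi_t,\qquad |\eta^{(i)}|+\psi_{\max}\|\Theta^{(i,:)}\|_1\le u_{\max}\quad(i=1,\dots,Nm).\tag{5}$$
Here $\Theta$ is block triangular, so that $u_{t+\ell}$ uses only $\mathfrak Y_{t+\ell}$, and $\Theta^{(i,:)}$ is its $i$th row. The inequalities imply (2). Feedback from the current output is known at time $t$ and is absorbed in $\eta=(\eta_0,\dots,\eta_{N-1})$.

## 4. Stability

**Definition 1.** The closed loop is *mean-square bounded* if $\sup_t\mathbb E_0\|x_t\|^2<\infty$.

The constraints of [1] require each large coordinate of the orthogonal part of $\hat x_t$ to drift towards zero by an amount $\zeta$. They involve neither $Q$ nor the noise covariance, so they do not say how scarce inputs should be shared among the modes. We keep the drift parameter $\zeta$, but take the direction of the drift from an averaged system.

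### 4.1. Decomposition and scaling

A Jordan block with a nonzero eigenvalue is similar to that eigenvalue times the exponential of a nilpotent shift. Hence there are real coordinates in which
$$A=\operatorname{diag}(A_o,A_s),\qquad B=\begin{bmatrix}B_o\\B_s\end{bmatrix},\qquad A_o=Ue^M,\qquad UM=MU,$$
with $A_s$ Schur stable and $U$ orthogonal. The standard basis of $\mathbb R^{d_o}$ splits into *chains* $e,Me,\dots,M^{k-1}e$, with $M^ke=0$ and $k\le\nu$. We express all data in these coordinates and regard $\mathbb R^{d_o}$ as a subspace of $\mathbb R^d$. A superscript $o$ denotes the corresponding component or block.

Let $\Pi_k$ be the orthogonal projection onto the span $E_k$ of the $k$th members of the chains. It commutes with $U$. Define
$$\Delta_R=\sum_{k=1}^\nu R^k\Pi_k,\qquad \rho(z)=\max_k\|\Pi_kz\|^{1/k},\qquad B_1=\Pi_1B_o .$$
Then $\Delta_RM=RM\Delta_R$ and $\rho(\Delta_Rz)=R\rho(z)$, and $\rho$ is subadditive.

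For $\zeta\in\,]0,u_{\max}]$ put
$$h=\zeta^2,\qquad a_t=u_t/\zeta,\qquad z_t=\zeta^{-1}\Delta_hU^{-t}\hat x_t^o .$$
By (4),
$$z_{t+1}=e^{hM}z_t+U^{-t-1}\Delta_h\big(B_oa_t+\sigma h^{-1/2}\xi_t^o\big)\tag{6}$$
with $\sigma=1$. Other values of $\sigma$ occur in one proof.

### 4.2. The averaged system

Let $G$ be the closure of $\{U^t:t\in\mathbb Z\}$. It is a compact group, and $dg$ denotes its Haar probability measure. Set
$$H(p)=\int_G\|B_1^\top gp\|_1\,dg,\qquad \bar\Sigma=\int_Gg^\top\Pi_1\Sigma_w^o\Pi_1g\,dg,\qquad c(z)=\int_G\|g\Pi_\nu z\|_Q^2\,dg .$$
Since $\Pi_1A_o=U\Pi_1$ and $(A_o,B_o)$ is reachable, $H$ is a norm on $E_1$. It is therefore the support function of a symmetric convex body $\mathbb V$ in $E_1$. The matrix $\bar\Sigma$ is positive definite on $E_1$, and $c$ is positive definite on $E_\nu$. All these objects are $G$-invariant.

The *averaged system* is
$$dZ_t=(MZ_t+v_t)\,dt+dW_t,\qquad v_t\in\mathbb V.\tag{7}$$
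Here $W$ is a Brownian motion with covariance $\bar\Sigma$, and $v$ is progressively measurable for its filtration. Define
$$\Lambda(T)=\inf_v\mathbb E\int_0^Tc(Z_t)\,dt\quad(Z_0=0),\qquad \lambda=\lim_{T\to\infty}\frac{\Lambda(T)}T .\tag{8}$$
The associated operator is
$$\mathcal L_\sigma f=\nabla f^\top Mz-H(\nabla f)+\tfrac{\sigma^2}2\operatorname{tr}(\bar\Sigma\nabla^2f),\qquad \mathcal L=\mathcal L_1 .$$

We need two Lyapunov functions. The first is Korobov's [10] and is used far from the origin.

**Lemma 1.** *Let $\mathbb X$ be spanned by some of the chains, and let $\mu>0$. There are a continuous function $\theta$ on $\mathbb X$, smooth and positive off the origin, and a smooth feedback $v:\mathbb X\setminus\{0\}\to\mathbb X\cap\mu\mathbb V$, such that*
$$\theta(\Delta_Rz)=R\theta(z),\qquad \nabla\theta(z)^\top(Mz+v(z))=-1 .$$
*Moreover $\rho/K\le\theta\le K\rho$ and $\theta(z+z')\le\theta(z)+K\rho(z')$. The function $\bar\theta=\max\{\theta,1\}$ is Lipschitz, and $\Pi_1\nabla\theta$ and $\nabla\theta^\top Mz$ are bounded.*

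Unless stated otherwise, $\theta$ refers to $\mathbb X=\mathbb R^{d_o}$ and $\mu=1$. Put $n=2\cdot\nu!$.

The cost $c$ ignores most coordinates when $\nu>1$. The next lemma shows that controlling them as well costs arbitrarily little.

**Lemma 2.** *The limit in (8) exists and $0<\lambda<\infty$. For every $\delta>0$, some solution of (7) with $Z_0=0$ satisfies $\langle c(Z)\rangle\le\lambda+\delta$ and $\langle\rho(Z)^n\rangle<\infty$.*

We may therefore regularize the cost to the convex polynomial
$$c_\beta(z)=c(z)+\beta\sum_{k=1}^\nu\|\Pi_kz\|^{n/k}.$$
The second Lyapunov function is a smoothed relative value function for this cost.

**Lemma 3.** *For every $\delta>0$ there are $\beta>0$, a number $\lambda_\beta\le\lambda+\delta/2$, and functions $f_\varepsilon\ge0$ for $0<\varepsilon\le1$, which are tempered, convex, even and $G$-invariant. With $K,b$ independent of $\varepsilon$, they satisfy*
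$$\frac{(1+\theta)^{n+1}}K\le1+f_\varepsilon\le K(1+\theta)^{n+1},\qquad \|\Pi_k\nabla f_\varepsilon\|\le K(1+\theta)^{n+1-k},\tag{9}$$
$$|\mathcal Lf_\varepsilon+c_\beta-\lambda_\beta|\le K\sqrt\varepsilon\,(1+\|z\|)^b.\tag{10}$$

### 4.3. The stability constraint

Given $\delta$, the design parameters are $\varepsilon\in\,]0,1/2]$, a radius $R\ge1$, and a multiple $L$ of $N_r$. Put
$$\Psi_{\rm in}=(1+f_\varepsilon)^{1/(n+1)},\qquad \Psi_{\rm out}=R+\kappa\bar\theta,\qquad \mathbb I=\{\Psi_{\rm in}<\Psi_{\rm out}\}.$$
Here $\kappa>0$ is chosen by (9), independently of $\varepsilon$, so that $\Psi_{\rm in}\ge2\kappa\bar\theta$. Then
$$\{1+\theta<R/K\}\subset\mathbb I\subset\{\theta<R/\kappa\}.\tag{11}$$
We take $R$ large enough that $\mathbb I$ contains the unit ball.

Fix any dead zone radius $r\ge0$. At the times $s=0,L,2L,\dots$ compute
$$p_s=\begin{cases}0&\text{if }\|\hat x_s^o\|\le r,\\ \nabla f_\varepsilon(z_s)&\text{if }\|\hat x_s^o\|>r\text{ and }z_s\in\mathbb I,\\ \nabla\theta(z_s)&\text{otherwise,}\end{cases}$$
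and put $\phi_t=B_1^\top U^{t+1}p_s$ for $s\le t<s+L$. At each recalculation time $t$ we impose the single drift condition
$$\sum_{\ell=0}^{N_r-1}\phi_{t+\ell}^\top\,\mathbb E_t[u_{t+\ell}]\le-\zeta\sum_{\ell=0}^{N_r-1}\|\phi_{t+\ell}\|_1 .\tag{12}$$
The parameter $L$ determines how often $p_s$ is refreshed. It does not affect the size of the online problem.

## 5. Main results

Put $\mathcal S=\mathcal B^\top\mathcal Q\mathcal B+\mathcal R$, $\Sigma_\psi=\mathbb E[\boldsymbol\psi_t\boldsymbol\psi_t^\top]$ and $\Sigma_\times=\mathbb E[(\mathcal Ae_t+\mathcal Dw_{t:N})\boldsymbol\psi_t^\top]$. None of these matrices depends on the observations or the policy. The first theorem is the QP reformulation of [1] with the new constraint.

**Theorem 1.** *For all $1\le N_r\le N$ and $0<\zeta\le u_{\max}$, minimizing (3) subject to (5) and (12) is equivalent to the convex QP*
$$\min_{\eta,\Theta}\ \eta^\top\mathcal S\eta+2\hat x_t^\top\mathcal A^\top\mathcal Q\mathcal B\eta+\operatorname{tr}(\Theta^\top\mathcal S\Theta\Sigma_\psi)+2\operatorname{tr}(\Theta^\top\mathcal B^\top\mathcal Q\Sigma_\times)$$
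*subject to the inequalities in (5) and*
$$\sum_{\ell<N_r}\phi_{t+\ell}^\top\eta_\ell\le-\zeta\sum_{\ell<N_r}\|\phi_{t+\ell}\|_1 .$$
*This program is feasible for every history of observations.*

For definiteness, the controller uses the minimizer of least norm.

**Theorem 2.** *Assume (A1)–(A3), and fix $\delta>0$ and $N_r\ge1$. There are design parameters $\varepsilon,R,L$, independent of $u_{\max}$, such that the following hold for every $N\ge N_r$, all weights in (3), and every $r\ge0$.*

*(i) For every $u_{\max}>0$, every $\zeta\in\,]0,u_{\max}]$ and every $q\ge1$, the closed loop satisfies $\sup_t\mathbb E_0\|x_t\|^q<\infty$. In particular, it is mean-square bounded.*

*(ii) There are $u_0,K>0$ such that, whenever $u_{\max}\le u_0$ and $(1-\varepsilon)u_{\max}\le\zeta\le u_{\max}$,*
$$\limsup_{t\to\infty}\mathbb E\|x_t\|_Q^2\le(\lambda+\delta)\,u_{\max}^{2-4\nu},\qquad \sup_t\mathbb E\|x_t\|_Q^2\le K\,u_{\max}^{2-4\nu}.$$

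**Theorem 3.** *Assume (A1)–(A3). For every $\delta>0$ there is $u_0>0$ such that, for $u_{\max}\le u_0$, every admissible policy satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|_Q^2\ge(\lambda-\delta)\,u_{\max}^{2-4\nu}.$$
*The same holds for causal policies that satisfy (2) and observe the state exactly. Together with Theorem 2, this gives*
$$\lim_{u_{\max}\to0}u_{\max}^{4\nu-2}\,\gamma^*(u_{\max})=\lambda .$$

The proof of Theorem 2 uses only (2) and (12), so any measurable choice of feasible points has the same guarantees. A small $\zeta$ leaves most of the authority to the optimizer. Part (ii) takes $\zeta$ close to $u_{\max}$, and then the constraint commits most of it. The sharp constant concerns large times; over the transient we obtain only the optimal order.

## 6. Examples

Suppose that $\nu=1$, $\bar\Sigma=sI_k$, $c(z)=\|z\|^2$, and $\mathbb V$ is a Euclidean ball of radius $v_0$. The feedback $-v_0z/\|z\|$ minimizes $\mathbb E\|Z_t\|^2$ at every time [16], and it has a strong solution [17]. Its invariant density is proportional to $\exp(-2v_0\|z\|/s)$. Hence
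$$\lambda=\frac{k(k+1)s^2}{4v_0^2}.$$

Take $\Sigma_w=sI$, $Q=I$, a single input with $\|B\|=1$, and any detectable output. Theorems 2 and 3 give the following values. In the last row, the averaged problem splits into two scalar problems.

| $A$ | $\mathbb V$ | $\lim u_{\max}^2\gamma^*(u_{\max})$ |
|---|---|---|
| scalar integrator | $[-1,1]$ | $s^2/2$ |
| planar rotation by an irrational multiple of $\pi$ | disc of radius $2/\pi$ | $3\pi^2s^2/8$ |
| planar rotation by $\pi/2$ | square of side $1$ | $4s^2$ |

Thus the optimal constant is sensitive to resonances and is discontinuous in $A$. For a double integrator, which is not covered by [1], the optimum is asymptotic to $\lambda u_{\max}^{-6}$.

## 7. Epilogue

Under (A1)–(A3), one linear drift constraint makes output feedback SPC stable for every control bound. For small bounds it also brings the long-run mean square within any prescribed factor $1+\delta$ of the optimum over all causal policies. We leave open the rate of convergence in Theorem 3, efficient computation of $f_\varepsilon$ in high dimension, and non-Gaussian noise.

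## Appendix

For $\alpha\in\,]0,1]$ and $\beta\ge0$, let
$$V_{\alpha,\beta}(z)=\inf_v\mathbb E\int_0^\infty e^{-\alpha t}c_\beta(Z_t)\,dt,\qquad Z_0=z .$$
We use Bellman's principle [15, Ch. 3]. For $V=V_{\alpha,\beta}$ and bounded stopping times $S$, which may depend on the control,
$$V(z)=\inf_v\mathbb E\Big[\int_0^Se^{-\alpha t}c_\beta(Z_t)\,dt+e^{-\alpha S}V(Z_S)\Big].\tag{13}$$
This follows from the finite horizon principle because the moments of $Z_t$ grow polynomially in $t$, uniformly in $v$.

### A. The averaged system

**Proof of Lemma 1.** Restrict all matrices to $\mathbb X$, and put
$$X(t)=e^{-tM}\Pi_1e^{-tM^\top},\qquad \Gamma_0=\int_0^1X\,dt,\qquad \Gamma=\int_0^1(1-t)X\,dt,\qquad D=\sum_kk\Pi_k .$$
Both $\Gamma_0$ and $\Gamma$ are positive definite, since $E_1$ generates every chain. We have $MX+XM^\top=-X'$ and $DX+XD=2X+tX'$. Integration by parts gives
$$M\Gamma+\Gamma M^\top=\Pi_1-\Gamma_0,\qquad D\Gamma+\Gamma D=\Gamma_0 .$$

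For $z\ne0$ and $\theta>0$, let $y=\Gamma^{-1}\Delta_\theta^{-1}z$ and $F(\theta,z)=y^\top\Gamma y$. Then $\partial_\theta F=-y^\top\Gamma_0y/\theta<0$, and $F$ decreases from $\infty$ to $0$. For a constant $F_0>0$, the equation $F=F_0$ therefore defines a smooth function $\theta(z)$ with the stated homogeneity. Set $\theta(0)=0$.

Take $v=-\frac12\Pi_1y$, which lies in $\mu\mathbb V$ if $F_0$ is small. Then
$$\nabla_zF^\top(Mz+v)=\big(y^\top(\Pi_1-\Gamma_0)y+2y^\top v\big)/\theta=\partial_\theta F .$$
Hence $\nabla\theta^\top(Mz+v)=-1$.

Homogeneity gives $\rho/K\le\theta\le K\rho$. It also shows that $\Pi_k\nabla\theta$ has degree $1-k$ and $\nabla\theta^\top Mz$ has degree $0$. This proves the boundedness claims and the Lipschitz property of $\bar\theta$. Finally, if $\rho(z')=1$, then $\theta(z+z')\le\bar\theta(z)+K\le\theta(z)+K+1$. The general case follows by scaling. ∎

**Lemma 4.** *In the setting of Lemma 1, let $\Xi_1,\Xi_2,\dots$ be i.i.d. in $\mathbb X$ with all moments finite. Let $Y$ start at $0$, jump by $\Xi_j$ at time $jT$, and otherwise obey $\dot Y=MY+v(Y)$, resting at $0$ when it gets there. For each integer $q\ge2$ there is $K_q$, independent of $T$ and of the law of $\Xi_1$, such that*
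$$K_q\,\mathbb E\rho(\Xi_1)\le T\quad\Longrightarrow\quad\langle\rho(Y)^{q-1}\rangle\le K_q\,\mathbb E\rho(\Xi_1)^q/T .$$

*Proof.* Let $\theta_j$ and $\theta_j^+$ be the values of $\theta(Y)$ just before and just after time $jT$. Then $\theta_1=0$, $\theta_j^+\le\theta_j+K\rho(\Xi_j)$, and $\theta_{j+1}=\max\{\theta_j^+-T,0\}$. Consequently
$$I_j:=q\int_{jT}^{(j+1)T}\theta(Y_t)^{q-1}dt=(\theta_j^+)^q-\theta_{j+1}^q\ge qT\theta_{j+1}^{q-1}.$$
Since $\theta_j$ and $\Xi_j$ are independent,
$$\mathbb EI_j\le\mathbb E\theta_j^q-\mathbb E\theta_{j+1}^q+K\,\mathbb E\theta_j^{q-1}\,\mathbb E\rho(\Xi_1)+K\,\mathbb E\rho(\Xi_1)^q .$$
For $K_q$ large, the hypothesis makes the third term at most $\frac12\mathbb EI_{j-1}$, where $I_0=0$. Summing gives $\sum_{j\le J}\mathbb EI_j\le2KJ\,\mathbb E\rho(\Xi_1)^q$. ∎

**Proof of Lemma 2.**

*Step 1: superadditivity.* Replacing a control $v(W)$ by $\frac12(v(W)-v(-W))$ does not increase the cost in (8). So we consider only odd controls, for which $\mathbb EZ_t=0$.

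For $t\ge T$, condition $Z_t$ on the noise before $T$, and separately on the increments of the noise after $T$. The first operation gives a noise-free trajectory from $Z_T$ with control in $\mathbb V$. The second gives a solution of (7) started from $0$ at time $T$.

The two $\sigma$-algebras are independent and $Z_t$ is centered, so these are projections onto orthogonal subspaces. Let $\Lambda^0_S(z)$ be the least noise-free cost from $z$ over a time $S$. Bessel's inequality gives
$$\mathbb E\int_0^{T+S}c(Z_t)\,dt\ge\mathbb E\int_0^Tc(Z_t)\,dt+\mathbb E\Lambda_S^0(Z_T)+\Lambda(S).\tag{14}$$
Thus $\Lambda$ is superadditive, and $\Lambda(T)/T\to\sup_T\Lambda(T)/T=\lambda$.

*Step 2: $0<\lambda<\infty$.* For small $t$, the noise contributes to $\Pi_\nu Z_t$ a term with $L^2$ norm of exact order $t^{\nu-1/2}$. The control contributes $O(t^\nu)$. Hence $\lambda>0$.

Let $\Omega_T=\int_0^Te^{(T-t)M}dW_t$. Its $E_k$ component is Gaussian of size $O(T^{k-1/2})$. So, for each $q$ and all $T\ge1$,
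$$\|\rho(\Omega_T)\|_{L^q}=O(T^{1-1/(2\nu)}).\tag{15}$$
Run (7) without control and reset it to $0$ at the multiples of $T$. Pass the removed states, as jumps, to the process $Y$ of Lemma 4 with $\mathbb X=\mathbb R^{d_o}$ and $\mu=1$. The sum of the two processes solves (7). For large $T$, (15) and Lemma 4 with $q=2\nu+1$ show that its average cost is finite. Hence $\lambda<\infty$.

*Step 3: good controls leave a small terminal state.* Take an odd control on $[0,2T]$ with cost at most $\Lambda(2T)+1$. By (14) with $S=T$,
$$\mathbb E\int_0^Tc(Z_t)\,dt\le\lambda T+o(T),\qquad \mathbb E\Lambda_T^0(Z_T)\le\Lambda(2T)+1-2\Lambda(T)=o(T).\tag{16}$$

Write $z=z'+z''$, where $z'$ lies in the span $\mathbb X'$ of the chains of length $\nu$, and $z''$ in the span $\mathbb X''$ of the others. Along a noise-free trajectory from $z$, the $E_\nu$ component is
$$\sum_{k=1}^\nu\frac{t^{\nu-k}}{(\nu-k)!}M^{\nu-k}\Pi_kz'+O(t^\nu).$$
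The map $M^{\nu-k}$ is isometric on $E_k\cap\mathbb X'$. By equivalence of norms on polynomials, the sum has $L^2(0,S)$ norm at least $S^{\nu-1/2}\rho(z')/K$ whenever $0<S\le\rho(z')$. The remainder has norm at most $KS^{\nu+1/2}$. Taking $S$ to be a small fixed multiple of $\min\{\rho(z'),T\}$ gives
$$\Lambda_T^0(z)\ge\min\{\rho(z'),T\}^{2\nu+1}/K .$$

Since the control is bounded, $\rho(Z_T')\le KT+\rho(\Omega_T)$. On the event $\{\rho(\Omega_T)\le T\}$ we therefore have $\rho(Z'_T)\le K\min\{\rho(Z'_T),T\}$. On its complement we have $\rho(Z'_T)\le K\rho(\Omega_T)$, and by (15) with large $q$ this event contributes $o(1)$ to any fixed moment. So (16) yields
$$\mathbb E\rho(Z_T')^{2\nu+1}=o(T).\tag{17}$$

*Step 4: concatenation.* Fix $\mu>0$ and an integer $J$. We add four processes.

- $Z^{a}$ uses the control of Step 3 on each interval $[jT,(j+1)T[$, with the noise of that interval, and is reset to $0$ at its end. The removed states $\Xi_j=\Xi_j'+\Xi_j''$ are i.i.d., centered, and have all moments.
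- $Y'$ is the process of Lemma 4 on $\mathbb X'$, with authority $\mu\mathbb V$ and jumps $\Xi_j'$.
- $Z^{b}$ obeys $\dot Z^b=MZ^b$, receives the jumps $\Xi_j''$, and is reset to $0$ at the multiples of $JT$.
- $Y''$ is the process of Lemma 4 on $\mathbb X''$, with authority $\mu\mathbb V$ and period $JT$. Its jumps are the states removed from $Z^b$.

The jumps cancel, so the sum $Z$ solves (7) with controls in $(1+2\mu)\mathbb V$.

By (17) and Lemma 4, $\langle c(Y')\rangle\to0$ as $T\to\infty$, and $\langle\rho(Y')^n\rangle<\infty$ for large $T$. Since $\Pi_\nu$ vanishes on $\mathbb X''$, (16) and Minkowski's inequality give $\langle c(Z)\rangle\le\lambda+\mu$ for large $T$, whatever $J$ is. Fix such a $T$.

The jumps of $Y''$ are i.i.d. and distributed as $\sum_{j=0}^{J-1}e^{jTM}\Xi''_{j+1}$. The summands are independent and centered, so the $E_k$ component has $L^2$ norm $O(J^{k-1/2})$. The mean of $\rho$ of a jump is thus $o(J)$. For large $J$, Lemma 4 gives $\langle\rho(Y'')^n\rangle<\infty$. The processes $Z^a$ and $Z^b$ are periodic in law with bounded moments. Hence $\langle\rho(Z)^n\rangle<\infty$.

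Finally put $\varkappa=1+2\mu$. The process $\varkappa^{-1}\Delta_{\varkappa^2}Z_{t/\varkappa^2}$ solves (7) with controls in $\mathbb V$ and the Brownian motion $\varkappa W_{t/\varkappa^2}$. Its average cost is at most $\varkappa^{4\nu-2}(\lambda+\mu)$. Take $\mu$ small. ∎

Below, $V^\varepsilon$ is the convolution of $V$ with a standard radial mollifier supported in the ball of radius $\varepsilon\le1$.

**Lemma 5.** *The function $V=V_{\alpha,\beta}$ is convex, even, $G$-invariant and $C^1$. Both $V$ and $\nabla V$ have polynomial growth, and $V^\varepsilon\ge V\ge V(0)$. If $\alpha V+\|\nabla V\|\le K_0(1+\|z\|)^{b_0}$, then*
$$|\mathcal LV^\varepsilon+c_\beta-\alpha V^\varepsilon|\le K\sqrt\varepsilon\,(1+\|z\|)^b,$$
*where $K,b$ are independent of $\varepsilon$ and depend on $\alpha$ only through $K_0,b_0$.*

*Proof.* Convexity, the symmetries and polynomial growth are inherited from the control problem. They imply the two inequalities and polynomial growth of the subgradients.

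For a fixed control, the cost is a polynomial in $z$ whose Hessian is locally bounded uniformly in the control. So $V$ is locally semiconcave as well as convex, and hence locally $C^{1,1}$. In particular, it has a second order Taylor expansion at almost every point. At such a point, (13) with a deterministic $S\downarrow0$ gives
$$\mathcal LV+c_\beta=\alpha V.\tag{18}$$

In the rest of the proof, $O(\cdot)$ includes a polynomial weight of the stated kind. Since $\nabla^2V\succeq0$ and $\bar\Sigma\succ0$ on $E_1$, (18) shows that the second derivatives of $V$ along $E_1$ are $O(1)$. Thus, for a unit vector $e\in E_1$,
$$\partial_eV(z)=\frac{V(z+\sqrt\varepsilon e)-V(z)}{\sqrt\varepsilon}+O(\sqrt\varepsilon).$$
The quotient changes by $O(\sqrt\varepsilon)$ when $z$ moves by $\varepsilon$. So $\Pi_1\nabla V$ has oscillation $O(\sqrt\varepsilon)$ on balls of radius $\varepsilon$.

Now convolve (18). The second order term commutes with convolution. The term $H(\nabla V)$ depends only on $\Pi_1\nabla V$ and produces an error $O(\sqrt\varepsilon)$. The terms $\nabla V^\top Mz$ and $c_\beta$ produce errors $O(\varepsilon)$. ∎

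**Proof of Lemma 3.** By Lemma 2 there are $\beta>0$ and a solution of (7) from $0$ with $\langle c_\beta(Z)\rangle\le\lambda+\delta/2$. Write $V=V_{\alpha,\beta}$ and $\tilde V=V-V(0)\ge0$. Upper Abel limits are bounded by upper Cesàro limits, so
$$\limsup_{\alpha\to0}\alpha V(0)\le\lambda+\delta/2 .$$
The following three estimates are uniform in small $\alpha$.

*Local upper bound.* By (13) with $S=1$, some solution from $0$ satisfies
$$\mathbb E\tilde V(Z_1)\le(e^\alpha-1)V(0)+1\le K .$$
By convexity, $\tilde V\ge\tilde V(z)$ on a half-space whose boundary contains $z$. The vector $Z_1$ lies within a fixed distance of the nondegenerate Gaussian vector $\Omega_1$. So it falls in that half-space with a probability bounded below, locally uniformly in $z$. Hence $\tilde V$ is locally bounded.

*Global upper bound.* Under the feedback of Lemma 1, the generator of (7) maps $\theta^{n+1}$ to at most $-(n+1)\theta^n+K\theta^{n-1}$. This is at most $-\theta^n$ outside some set $\{\theta\le R_1\}$ with $R_1\ge1$, and there $c_\beta\le K\theta^n$. Let $S$ be the hitting time of this set. Apply Itô's formula and (13) at $\min\{S,t\}$, and let $t\to\infty$. This gives
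$$V(z)\le K\theta(z)^{n+1}+\max_{\theta\le R_1}V .$$
Therefore $\tilde V\le K(1+\theta)^{n+1}$.

*Lower bound.* The mean $\mathbb EZ_t$ is a noise-free trajectory with control in $\mathbb V$, along which $\theta$ changes at a bounded rate. So $\theta(\mathbb EZ_t)\ge\theta(z)/2$ up to a time $S=\theta(z)/K$, with $K\ge1$. If $\theta(z)\le1/\alpha$, Jensen's inequality and (13) give
$$\tilde V(z)\ge S\theta(z)^n/K-S\alpha V(0)\ge\theta(z)^{n+1}/K-K\theta(z).$$

The functions $\tilde V$ are convex and locally uniformly bounded. Along some sequence $\alpha\to0$ they converge locally uniformly to a function $V_\infty$, and $\alpha V(0)\to\lambda_\beta\le\lambda+\delta/2$. Set $f_\varepsilon=V_\infty^\varepsilon$.

By convexity and the global upper bound, the hypothesis of Lemma 5 holds uniformly in $\alpha$. For fixed $\varepsilon$, the derivatives of the mollified functions converge, and (10) follows. The first part of (9) follows from the bounds above and $V_\infty\ge0$. For the second part, use convexity to bound the derivative along a unit vector $e\in E_k$ by difference quotients with step $\pm(1+\theta(z))^ke$. ∎

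### B. Blocks of $L$ steps

Sums over $t$ in this part run over $s\le t<s+L$. Put $\tau=Lh$ and
$$v_s=\frac1L\sum_tU^{-t-1}B_1a_t,\qquad \chi_s=\frac1{\sqrt L}\sum_tU^{-t-1}\Pi_1\xi_t^o .$$
There are numbers $\epsilon_L\to0$ such that, for all $s$, $p$ and $z$,
$$\begin{gathered}\Big|\frac1L\sum_t\|B_1^\top U^{t+1}p\|_1-H(p)\Big|\le\epsilon_L\|p\|,\qquad\|\operatorname{Cov}\chi_s-\bar\Sigma\|\le\epsilon_L,\\ \Big|\frac1L\sum_t\|U^t\Pi_\nu z\|_Q^2-c(z)\Big|\le\epsilon_L\|z\|^2 .\end{gathered}\tag{19}$$

Indeed, any weak limit as $L\to\infty$ of the empirical measures of $U^s,\dots,U^{s+L-1}$ is invariant under $G$, and hence is Haar measure. This holds however $s$ varies with $L$. For the covariance, (4) and $\Pi_1A_o=U\Pi_1$ show that the terms containing $P_t$ telescope. They contribute $O(1/L)$, which is why $\lambda$ does not depend on the sensors.

**Lemma 6.** *Let $z_t$ obey (6) with $h\le1$, $\sigma\in[0,1]$, and adapted inputs with $\|a_t\|_\infty\le\bar a$, where $\bar a\ge1$. Let $f$ be tempered, and put $p=\nabla f(z_s)$ and $\Upsilon_s=H(p)+p^\top\mathbb E_sv_s$. Then*
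$$\Big|\frac{\mathbb E_sf(z_{s+L})-f(z_s)}\tau-\mathcal L_\sigma f(z_s)-\Upsilon_s\Big|\le(K\epsilon_L+K'\sqrt h)(1+\|z_s\|)^b .$$
*Here $K,b$ depend only on the plant and $f$, and $K'$ also depends on $L$ and $\bar a$. Moreover,*
$$-K(\bar a-1+\bar a\epsilon_L)\|p\|\le\Upsilon_s\le K\bar a\|p\|,$$
*with $K$ depending only on the plant. If the block's inputs satisfy (12), with $u_t/\zeta=a_t$ and with $\Pi_1p_s$ a positive multiple of $\Pi_1p$, then $\Upsilon_s\le\epsilon_L\|p\|$.*

*Proof.* Iterate (6), using $\Delta_h=h\Pi_1+O(h^2)$, to get
$$z_{s+L}=z_s+\tau(Mz_s+v_s)+\sigma\sqrt\tau\,\chi_s+O\Big(h^{3/2}\big(1+\|z_s\|+\textstyle\sum_t\|\xi_t\|\big)\Big).\tag{20}$$
The vector $\chi_s$ is centered Gaussian and independent of $\mathfrak Y_s$. Up to errors $O(h^{3/2})$ with a polynomial weight, the increment therefore has conditional mean $\tau(Mz_s+\mathbb E_sv_s)$ and conditional second moment $\sigma^2\tau\operatorname{Cov}\chi_s$. The third order Taylor remainder is of the same size as these errors. Taylor's formula and (19) prove the first claim.

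Next, $|p^\top v_s|\le\bar aL^{-1}\sum_t\|B_1^\top U^{t+1}p\|_1$, which gives the two-sided bound. Finally, summing (12) over the block and using the tower property gives
$$p^\top\mathbb E_sv_s\le-\frac1L\sum_t\|B_1^\top U^{t+1}p\|_1 .$$
Together with (19), this proves the last claim. ∎

**Lemma 7.** *There are $L_0,R_0$ with the following property. For $L\ge L_0$ and $\bar a\ge1$ there is $h_0>0$ such that, if $u_{\max}/\zeta\le\bar a$, the closed loop satisfies*
$$\mathbb E_s\bar\theta(z_{s+L})\le\bar\theta(z_s)-\tau/2$$
*whenever $p_s=\nabla\theta(z_s)$ and $\theta(z_s)\ge\max\{R_0,h/h_0\}$.*

*Proof.* Choose a tempered $f\ge\max\{\theta,1/4\}$ that equals $\theta$ on $\{\theta\ge1/2\}$. Put $\vartheta=\theta(z_s)$, assume $\vartheta\ge4$, and let $\tilde z_t=\Delta_\vartheta^{-1}z_t$.

Given $\mathfrak Y_s$, this process obeys (6) with the same $a_t$, step $h/\vartheta$, and $\sigma=\vartheta^{-1/2}$. Also $\theta(\tilde z_s)=1$ and $\Pi_1\nabla f(\tilde z_s)=\Pi_1p_s$. By Lemma 1, $\mathcal L_\sigma f(\tilde z_s)\le-1+K/\vartheta$.

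For $R_0,L_0$ large and $h_0$ small, Lemma 6 now gives $\mathbb E_sf(\tilde z_{s+L})\le1-\tau/(2\vartheta)$. Since $\bar\theta(z_{s+L})\le\vartheta f(\tilde z_{s+L})$, the claim follows. ∎

### C. Proofs of the theorems

We shall use the identity
$$\zeta^{2\nu-1}\hat x_t^o=U^t\sum_kh^{\nu-k}\Pi_kz_t .\tag{21}$$
The difference $x_t-\hat x_t^o$ is the sum of $e_t$ and the Schur stable component of $\hat x_t$. By (4), all its moments are bounded uniformly in $t$ and in the policy. The bounds are also uniform over $u_{\max}\le1$.

**Proof of Theorem 1.** For $i\ge1$, the vector $y_{t+i}-C\hat x_{t+i}$ is a fixed linear function of $e_t$ and of future noise. Hence $(e_t,w_{t:N},\boldsymbol\psi_t)$ is independent of $\mathfrak Y_t$. It is centered because $\psi$ is odd.

Substituting (5) and $x_t=\hat x_t+e_t$ in (3) gives the stated objective, up to a term free of $(\eta,\Theta)$. It is convex because $\mathcal S,\Sigma_\psi\succeq0$. Since $\mathbb E_tu_{t+\ell}=\eta_\ell$, (12) is the stated linear inequality.

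A feasible point is $\Theta=0$, with $\eta_\ell=-\zeta\operatorname{sign}\phi_{t+\ell}$ for $\ell<N_r$ and $\eta_\ell=0$ otherwise. The feasible set is compact, so the minimum is attained. ∎

**Proof of Theorem 2.**

*Step 1: a moment estimate, after [11].* Let $\Psi_j\ge0$ be adapted, with $\Psi_{j+1}\le\Psi_j+X_j$. Suppose that, conditionally on the past,
$$\mathbb E[X_j\mid\text{past}]\le\tau\big(-\kappa_0+K\mathbf 1_{\{\Psi_j\le K\}}\big),\qquad \mathbb E[X_j^2e^{|X_j|}\mid\text{past}]\le K\tau,\tag{22}$$
where $\kappa_0>0$. For $0<a\le1$ we have $e^{aX}\le1+aX+a^2X^2e^{|X|}$. So, for small $a$,
$$\mathbb E[e^{a\Psi_{j+1}}\mid\text{past}]\le(1-a\kappa_0\tau/2)\,e^{a\Psi_j}+K_1\tau .$$
Hence $\sup_j\mathbb Ee^{a\Psi_j}\le\mathbb Ee^{a\Psi_0}+K_2$, and likewise conditionally on the initial data. The constants $a,K_1,K_2$ depend only on $\kappa_0$, $K$ and an upper bound for $\tau$.

By Lemma 1 and (9), each of $\bar\theta,\Psi_{\rm in},\Psi_{\rm out}$ is Lipschitz and has a bounded derivative along $\dot z=Mz$. These bounds are independent of $\varepsilon$ and $R$. The increment $X$ of any of the three over a block therefore satisfies
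$$|X|\le K\big(\tau+\|z_{s+L}-e^{\tau M}z_s\|\big).\tag{23}$$
The vector in (23) is a bounded vector plus a centered Gaussian vector independent of $\mathfrak Y_s$. If $\tau\le1$ and $u_{\max}/\zeta\le2$, the first is $O(\tau)$ and the second has covariance $O(\tau)$.

*Step 2: proof of (i).* Let $L\ge L_0$, and fix $u_{\max}$ and $\zeta$. By (11), $p_s=\nabla\theta(z_s)$ whenever $\theta(z_s)$ is large. Lemma 7 and (23) give (22) for $\Psi_j=\bar\theta(z_{jL})$, with constants that may depend on all the parameters. So all moments of $z_{jL}$ given $\mathfrak Y_0$ are bounded. Equations (6) and (21) extend this to $x_t$ at all times.

*Step 3: moments uniformly in $u_{\max}$.* From now on $(1-\varepsilon)u_{\max}\le\zeta\le u_{\max}$, so we may take $\bar a=1+2\varepsilon$. The parameters are chosen in the following order:
$$R\text{ large},\qquad\varepsilon\text{ small},\qquad L\text{ large},\qquad u_{\max}\text{ small}.\tag{24}$$
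Each choice may depend on the earlier ones. In Steps 3–6, the constants $K$ do not depend on any of them. We arrange that $\tau\le1$ and $\zeta r\le1$. In the dead zone we then have $\|z_s\|\le\zeta r\le1$, and so $z_s\in\mathbb I$.

Let $\Psi_j=\min\{\Psi_{\rm in},\Psi_{\rm out}\}(z_{jL})$. Let $X_j$ be the block increment of $\Psi_{\rm in}$ if $z_{jL}\in\mathbb I$, and of $\Psi_{\rm out}$ otherwise. Then $\Psi_{j+1}\le\Psi_j+X_j$, and (23) gives the second condition in (22).

Outside $\mathbb I$, the first condition follows from (11) and Lemma 7. On $\mathbb I$, the right side of (10) is at most $1$ once $\varepsilon$ is small. Since $\Psi_{\rm in}$ is an increasing concave function of $f_\varepsilon$, (9) gives
$$\mathcal L\Psi_{\rm in}\le\frac{\lambda_\beta+1-c_\beta}{(n+1)\Psi_{\rm in}^n}\le-2\kappa_0+K\mathbf 1_{\{\theta\le K\}}\quad\text{on }\mathbb I,$$
for a constant $\kappa_0\in\,]0,\kappa/2]$ independent of the choices (24).

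Apply Lemma 6 to $\Psi_{\rm in}$ on the bounded set $\mathbb I$. Outside the dead zone $\Upsilon_s\le K\epsilon_L$, and inside it $\Upsilon_s\le K$. For $L$ large and $u_{\max}$ small, the first condition in (22) follows.

Since $\Psi_j\ge\kappa\bar\theta(z_{jL})$ and $\Psi_0\le K(1+\|\hat x_0\|)$, Step 1 yields
$$\sup_j\mathbb E\|z_{jL}\|^q\le K_q\quad\text{for every }q.\tag{25}$$
By (6) and (25),
$$\|z_t-z_s\|_{L^2}\le K\sqrt{h(t-s)}\quad\text{for }s\in L\mathbb N,\ 0\le h(t-s)\le1.\tag{26}$$
With (21), this proves the bound on the supremum in (ii).

*Step 4: an almost exact cost balance.* Write $f=f_\varepsilon$ and fix a tolerance $\omega\in\,]0,1[$. The choices (24) can be made so that, for every block,
$$\mathbb Ef(z_{s+L})-\mathbb Ef(z_s)\le\tau\big(\lambda_\beta-\mathbb Ec_\beta(z_s)+\omega\big).\tag{27}$$
To see this, use Lemma 6, (10) and (25). It remains only to bound $\mathbb E\Upsilon_s$.

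- Outside $\mathbb I$, the contribution is at most $K/R$, by (9), (11) and (25).
- In the dead zone, it tends to $0$ with $\zeta$, because $\nabla f(0)=0$.
- Elsewhere, it is at most $K\epsilon_L$.

Summing (27) and using $f\ge0$ gives
$$\liminf_{j\to\infty}\mathbb Ec(z_{jL})\le\lambda_\beta+\omega.\tag{28}$$

*Step 5: the law of $z_{jL}$ is almost invariant under time shifts and under $G$.* Fix an integer $i\ge0$ and $g\in G$. We couple two copies of the closed loop, and put $Z_j=z_{jL}$ in the first and $Z_j'=gz_{(j+i)L}$ in the second.

Their block noises are $\chi_{jL}$ and $g\chi_{(j+i)L}$. The covariances $\Sigma_j,\Sigma_j'$ of these vectors are within $\epsilon_L$ of $\bar\Sigma$, so they are invertible on $E_1$ for large $L$. The Gaussian innovations of a block can be generated from its block noise and an independent Gaussian vector. Take the two block noises to be $\Sigma_j^{1/2}\gamma_j$ and $\Sigma_j'^{1/2}\gamma_j$, for one i.i.d. standard Gaussian sequence $\gamma_j$ in $E_1$. Take all remaining randomness independent. Each copy then has the correct law.

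Both $Z$ and $Z'$ satisfy (27), since $f$ and $c_\beta$ are $G$-invariant.

The midpoint $Y_j=\frac12(Z_j+Z_j')$ obeys the average of the two expansions (20). Its block noise is centered, independent of the joint past, and has covariance within $K\epsilon_L$ of $\bar\Sigma$. Its block control $v$ satisfies $p^\top v\ge-\bar a(H(p)+\epsilon_L\|p\|)$ for all $p$. By (25), the Taylor expansion of Lemma 6 applies to $Y$ in expectation. Using (10) and $\bar a-1=2\varepsilon$, we can also arrange in (24) that, uniformly in $i,g,j$,
$$\mathbb Ef(Y_{j+1})-\mathbb Ef(Y_j)\ge\tau\big(\lambda_\beta-\mathbb Ec_\beta(Y_j)-\omega\big).\tag{29}$$

Put
$$D_j=\mathbb E\big[f(Z_j)+f(Z_j')-2f(Y_j)\big],\qquad d_j=\|Z_j-Z_j'\|_{L^2}.$$
Convexity, (9) and (25) give $0\le D_j\le Kd_j$ and $d_j\le K$. For $q\ge2$, the Euclidean norm satisfies
$$\|x\|^q+\|x'\|^q-2\Big\|\frac{x+x'}2\Big\|^q\ge2\Big\|\frac{x-x'}2\Big\|^q .$$
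Apply this to each component $\Pi_k$, with $q=n/k$. With Jensen's inequality and $d_j\le K$, it gives
$$\mathbb E\big[c_\beta(Z_j)+c_\beta(Z_j')-2c_\beta(Y_j)\big]\ge d_j^n/K .$$
Add (27) for the two copies and subtract twice (29):
$$D_{j+1}\le D_j-\tau d_j^n/K+4\tau\omega.\tag{30}$$

Thus $D_j$ falls by at least $\tau\omega$ per step while it exceeds a fixed multiple of $\omega^{1/n}$, and it never rises by more than $4\tau\omega$. It follows that $D_j\le K\omega^{1/n}$ for all $j\ge j_0$, with $j_0$ independent of $i$ and $g$.

For such $j$, sum (30) over the indices $l$ with $0\le(l-j)\tau\le\omega^{1/(2n)}$. One of these indices has $d_l^n\le K\omega^{1/(2n)}$. By (26), $|d_j-d_l|\le K\omega^{1/(4n)}$. Since $n\ge2$,
$$d_j\le K\omega^{1/(2n^2)}\qquad(j\ge j_0).\tag{31}$$

*Step 6: proof of (ii).* Let $j\ge j_0$ and $jL\le t<(j+1)L$. By (25) and (31), for all $i$ and $g$,
$$\mathbb E\|U^t\Pi_\nu z_{jL}\|_Q^2\le\mathbb E\|U^tg\Pi_\nu z_{(j+i)L}\|_Q^2+K\omega^{1/(2n^2)}.$$
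Integration over $g$ turns the first term on the right into $\mathbb Ec(z_{(j+i)L})$. Take the lower limit in $i$ and use (28). Then (21) and (26) give
$$\limsup_{t\to\infty}\zeta^{4\nu-2}\,\mathbb E\|x_t\|_Q^2\le\lambda_\beta+K\omega^{1/(2n^2)}+K\sqrt\tau .$$
Recall that $\lambda_\beta\le\lambda+\delta/2$ and $\zeta\ge(1-\varepsilon)u_{\max}$. Choosing $\omega$ small, and then making the choices (24), completes the proof. ∎

**Proof of Theorem 3.** Integration by parts shows that
$$\alpha V_{\alpha,0}(0)\ge\alpha^2\int_0^\infty e^{-\alpha T}\Lambda(T)\,dT,$$
and the right side tends to $\lambda$ as $\alpha\to0$. Fix $\alpha$ with $\alpha V_{\alpha,0}(0)\ge\lambda-\delta/3$, and let $f=V_{\alpha,0}^\varepsilon$.

Consider any admissible policy. Take $\zeta=u_{\max}$, small enough that $\tau\le1$. Let $m_j$ be the mean of $\zeta^{4\nu-2}\mathbb E\|\hat x_t^o\|_Q^2$ over the block $jL\le t<(j+1)L$.

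Fix $s=iL$ and let $\boldsymbol\xi=(\xi_t)_{t\ge s}$. For a random vector $X$, let $X^\circ$ be the odd part of $\mathbb E[X\mid\boldsymbol\xi]$ as a function of $\boldsymbol\xi$. This operation is linear, and it does not increase the expectation of a positive semidefinite quadratic form.

We have $z_s^\circ=0$, and the operation fixes each $\xi_t$ with $t\ge s$. The input $a_t^\circ$ satisfies $\|a_t^\circ\|_\infty\le1$. It depends only on $\xi_s,\dots,\xi_{t-1}$, because the later terms are independent of $\mathfrak Y_t$. So $z^\circ$ solves (6) from $0$ with adapted inputs and $\bar a=1$. Its moments are bounded by polynomials in $h(t-s)$, uniformly in $h\le1$, in $s$ and in the policy.

Put $F_j=\mathbb Ef(z^\circ_{s+jL})$. By (6), (19) and (21), $m_{i+j}\ge\mathbb Ec(z^\circ_{s+jL})$ up to an error of the form appearing in Lemma 6. Lemmas 5 and 6 therefore give
$$F_{j+1}+\tau m_{i+j}\ge(1+\alpha\tau)F_j-\tau\,\mathrm{err}_j,$$
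where
$$\mathrm{err}_j=K\sqrt\varepsilon\,(1+j\tau)^{b}+\big(K_\varepsilon\epsilon_L+K_{\varepsilon,L}\sqrt h\big)(1+j\tau)^{b_\varepsilon}.$$

The weights $\pi_j=\alpha\tau(1+\alpha\tau)^{-j-1}$ sum to one. For each $b$, the sum $\sum_j\pi_j(1+j\tau)^b$ is bounded uniformly in $\tau\le1$. Multiply the inequality by $\alpha(1+\alpha\tau)^{-j-1}$ and sum over $j$. The terms in $F_j$ telescope, with no contribution at infinity because $F_j$ grows polynomially. Also $F_0=f(0)\ge V_{\alpha,0}(0)$.

Choose $\varepsilon$ small, then $L$ large, then $u_{\max}$ small, all independently of $i$ and of the policy. We obtain
$$\sum_{j\ge0}\pi_jm_{i+j}\ge\lambda-2\delta/3\qquad\text{for every }i .$$

Let $\bar m=\limsup_JJ^{-1}\sum_{i<J}m_i$, which we may assume to be finite. Then $J^{-1}\sum_{i<J}m_{i+j}$ is bounded by a constant times $1+j$, and its upper limit in $J$ is $\bar m$. Averaging the last inequality over $i<J$ and applying the reverse Fatou lemma gives $\bar m\ge\lambda-2\delta/3$.

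The second moment of $x_t-\hat x_t^o$ is bounded uniformly over $u_{\max}\le1$. Minkowski's inequality now gives the stated lower bound for small $u_{\max}$.

For exact state observation, the same proof applies with the filtration of the states and with $\hat x_t=x_t$, $\xi_t=w_t$, $P_t=0$. Finally, the upper limit of a sequence dominates that of its averages. The lower bound and Theorem 2(ii) therefore give the limit of $u_{\max}^{4\nu-2}\gamma^*(u_{\max})$. ∎
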